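\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\n}{\bm{n}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Mean-field bounds for the Ising spin glass and the $XY$ gauge glass with Gaussian disorder, on the Nishimori line and at zero mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Ising spin glass and the $XY$ gauge glass with independent Gaussian couplings on an arbitrary lattice, either on the Nishimori line or with couplings of mean zero.
We prove that the mean square of a correlation function is at most the value that linearized mean-field theory computes from the neighboring sites.
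Mean-square spin correlations therefore decay exponentially at every temperature above the mean-field transition temperature.
In particular, with standard Gaussian couplings and coordination number $z$, the Edwards--Anderson order parameter of the Ising spin glass vanishes for $T\ge\sqrt z$.
The inequality also bounds the order parameter with mean-field exponents and, above the mean-field temperature, gives a reverse Gibbs--Bogoliubov inequality.
The mean-field temperature is asymptotically optimal: on $z$-regular lattices the spin-glass susceptibility tends to its mean-field value as $z\to\infty$, and the critical point of the $XY$ gauge glass on the Nishimori line of $\mathbb Z^d$ is asymptotic to the mean-field one as $d\to\infty$.
We also obtain exponential decay for general Gaussian gauge glasses under a more restrictive condition, and for the symmetric $\pm J$ model when $T^2>z+\mathrm{const}$.
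\end{abstract}
\maketitle

\section{Introduction}

For ferromagnets, mean-field theory is the source of two rigorous bounds.
The Gibbs--Bogoliubov inequality says that it overestimates the free energy.
A second family of inequalities says that it overestimates order: for the Ising and $XY$ models on any lattice, the transition temperature is at most its mean-field value~\cite{Griffiths,Fisher,Simon,AS}.
The second bound identifies an explicit range of temperatures in which correlations decay exponentially, and it becomes exact in high dimensions.

The corresponding statement for spin glasses is easy to formulate.
For the Edwards--Anderson model~\cite{EA} with couplings of unit variance and coordination number $z$, mean-field theory places the transition at $T=\sqrt z$~\cite{EA,SK}.
The square root comes from cancellations between couplings of opposite signs, which the ferromagnetic arguments do not see.
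Comparison with a ferromagnet, or with percolation, gives a paramagnetic phase only for $T$ of order $z$~\cite{Newman}.
Cluster expansions do exploit the cancellations~\cite{FZ}, but they need a small parameter.
The exact threshold is known on the complete graph~\cite{ALR}, and the free energy of Kac models converges to the mean-field one~\cite{GT,FT}.
These results do not exclude order on a given finite-dimensional lattice.

More is known on the Nishimori line~\cite{Nishimori,ON}, where analogues of the Griffiths inequalities~\cite{MNC} and of the Gibbs--Bogoliubov inequality~\cite{OO1} hold for Ising spins.
Okuyama and Ohzeki~\cite{OO} recently extended both to a general class of gauge glasses with Gaussian disorder.
For Ising spins on this line, the mean-field bound on the transition temperature follows from the information-percolation method~\cite{AB,PW}.
That method relies on the Bayesian meaning of the Nishimori line.
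For $XY$ spins it also loses a factor of two at weak coupling, because it must allow for a spin that is already known up to a sign.
Thus the first mean-field bound has been carried over to gauge glasses, and one may ask whether the second one holds as well.

We show that it does, for the Ising spin glass and the $XY$ gauge glass with Gaussian disorder on an arbitrary lattice.
The same proof covers the Nishimori line and couplings of mean zero.
To our knowledge the bound is new in three of these four cases, including the Edwards--Anderson model.
It follows from a local correlation inequality, which also bounds the order parameter below the mean-field temperature and complements the Gibbs--Bogoliubov inequality above it.
We then show that the bound is asymptotically attained at large coordination number.
In particular, we determine to leading order in high dimensions the critical point of the $XY$ gauge glass on the Nishimori line, where order at low temperature was established in Refs.~\cite{AMMSS,GS}.

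The proof rests on one observation.
A thermal average is a ratio $f/Z$, and its mean square is the integral of $|f|^2$ against a Gaussian density divided by a power of the partition function $Z$.
Because $\log Z$ is convex in the couplings, this weight is more log-concave than the Gaussian itself.
The inequalities of Brascamp and Lieb~\cite{BL} and of H\"ormander~\cite{Hormander} then bound $f$ by its derivatives, and each derivative moves a spin to a neighboring site.
The denominator is never differentiated, so the multi-replica terms of the usual integration by parts do not arise.

Section~II introduces the models and states the theorems.
Section~III contains the proofs, and Section~IV discusses what remains open.

\section{Model and results}
\subsection{Model}
We use the class of models of Refs.~\cite{ON,OO}.
Let $\Lambda$ be a finite set of sites with an arbitrary set of bonds $\langle ij\rangle$, $i\ne j$, and let $\dist$ denote the graph distance.
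Each site carries a spin $\phi_i\in\Phi$, where $\Phi$ is a closed subgroup of $\mathbb R/2\pi\mathbb Z$ with its Haar probability measure.
The spins in a subset $\partial\subset\Lambda$ are fixed to zero, so that $\partial=\emptyset$ means free boundary conditions.
The random potential is
\begin{align}
U=-\sum_{\langle ij\rangle}\sum_m \re\bigl[\omega_{ij,m}\,e^{\ii m(\phi_i-\phi_j)}\bigr],
\qquad
\omega_{ij,m}=r\,x_{ij,m}+\sqrt{x_{ij,m}}\,(J_{ij,m}-\ii K_{ij,m}).
\label{model}
\end{align}
Here $m$ runs over finitely many positive integers, $x_{ij,m}=x_{ji,m}\ge0$, and the $J_{ij,m}$ and $K_{ij,m}$ are independent standard Gaussian variables.
Each bond is counted once, and $\omega_{ji,m}=\overline{\omega_{ij,m}}$.

The inverse temperature $\beta=1/T$ has been absorbed into $\omega$.
For a coupling of mean $D$ and variance $\sigma^2$ per real component, $x=\beta^2\sigma^2$ and $rx=\beta D$.
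Throughout the paper, $r$ takes one of two values:
\begin{align}
r=1\quad(\text{Nishimori line}),\qquad\qquad r=0\quad(\text{zero mean}).
\end{align}
Gaussian random fields are included as bonds to a site of $\partial$.

We write $Z$ for the integral of $e^{-U}$ over the free spins, $\langle\cdots\rangle$ for the thermal average, $\E$ for the disorder average, and $P=\E[\log Z]$ for the pressure.
For $\n\in\mathbb Z^\Lambda$, set
\begin{align}
s_i=e^{\ii\phi_i},\qquad s_{\n}=\prod_i s_i^{n_i},\qquad q(\n)=\E\bigl[|\langle s_{\n}\rangle|^2\bigr].
\end{align}
Let $\delta_i$ be the unit vector at site $i$.
Then $q_i=q(\delta_i)$ is the local Edwards--Anderson order parameter, and $q_{ij}=q(\delta_i-\delta_j)$ is the spin-glass correlation function.
For $r=1$ the Nishimori identity gives $q(\n)=\E[\langle\cos(\n\cdot\phi)\rangle]$, so these are also the magnetization and the ferromagnetic correlation function.
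For $r=0$ a gauge transformation shows that $q(\n)$ is unchanged if the spins in $\partial$ are fixed to any other values chosen independently of the disorder.

\subsection{Examples}
In the two principal examples only $m=1$ occurs, and we drop this index.

\paragraph{Ising spin glass.}
Here $\Phi=\{0,\pi\}$, so that $s_i=\pm1$ and
$U=-\sum_{\langle ij\rangle}(rx_{ij}+\sqrt{x_{ij}}J_{ij})s_is_j$.
The choice $r=0$, $x_{ij}=T^{-2}$ is the Edwards--Anderson model.
We set $\nu=1$.

\paragraph{$XY$ gauge glass.}
Here $\Phi=\mathbb R/2\pi\mathbb Z$, and we set $\nu=2$.

For both models define
\begin{align}
X_{ij}=\frac{x_{ij}}{\nu},\qquad \lambda_i=\sum_{j}X_{ij},
\end{align}
with $X_{ij}=0$ if $\langle ij\rangle$ is not a bond.
For either value of $r$, the replica-symmetric mean-field equations, linearized at the paramagnetic solution, read $q_i=\sum_jX_{ij}q_j$.
With coordination number $z$ and $x_{ij}=x$, the mean-field transition is therefore at $zx/\nu=1$.

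\subsection{Main results}
Theorems~\ref{main}--\ref{chi} concern the Ising spin glass and the $XY$ gauge glass, with $r=0$ or $r=1$.
We write $a_+=\max(a,0)$.

\begin{theorem}[Mean-field inequality]
\label{main}
Let $i\notin\partial$, and let $\n\in\mathbb Z^\Lambda$ satisfy $n_i=1$. Then
\begin{align}
q(\n)+\kappa(\lambda_i)\,q(\n)^2\le\sum_jX_{ij}\,q(\n-\delta_i+\delta_j),
\qquad
\kappa(\lambda)=\frac{(1-\lambda/4)_+^2}{1+\lambda}.
\label{MF}
\end{align}
\end{theorem}

The linear part of Eq.~\eqref{MF} controls the whole mean-field paramagnetic region.

\begin{theorem}[Paramagnetic phase]
\label{para}
Let $\partial=\emptyset$, and suppose that the largest eigenvalue of the matrix $X$ is less than one. Then
\begin{align}
q_{ij}\le\bigl[(I-X)^{-1}\bigr]_{ij},
\label{RW}
\end{align}
and the pressure satisfies
\begin{align}
0\le(2r-1)\Bigl(P-\frac12\sum_{\langle ij\rangle}x_{ij}\Bigr)\le-\frac{\nu}{4}\log\det(I-X).
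\label{reverse}
\end{align}
In particular, if $\lambda_i\le\lambda<1$ for all $i$, then
\begin{align}
q_{ij}\le\lambda^{\dist(i,j)},\qquad \sum_jq_{ij}\le\frac1{1-\lambda}.
\label{decay}
\end{align}
\end{theorem}

For $r=1$, the left inequality in Eq.~\eqref{reverse} is the Gibbs--Bogoliubov inequality of Ref.~\cite{OO} with a vanishing trial potential, and the right inequality bounds its error.
For the Sherrington--Kirkpatrick model, $x_{ij}=\beta^2/|\Lambda|$ with $\beta<1$, the right-hand side tends to $-\frac14[\log(1-\beta^2)+\beta^2]$.
This is the exact finite correction to the annealed pressure found in Ref.~\cite{ALR}.

The quadratic term in Eq.~\eqref{MF} gives bounds at and below the mean-field temperature.

\begin{theorem}[Order parameter]
\label{order}
\textup{(i)} If $\sum_{j\notin\partial}X_{ij}\le\lambda$ and $\sum_{j\in\partial}X_{ij}\le h$ for every $i\notin\partial$, then
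\begin{align}
q_i\le5(\lambda-1)_++\sqrt{5h}\qquad(i\notin\partial).
\label{orderbound}
\end{align}
\textup{(ii)} Consider an infinite, locally finite lattice with $\lambda_i\le\lambda$ for all $i$.
Fix the spins outside finite sets $\Lambda_L$ that increase to the whole lattice.
Then $\limsup_{L\to\infty}q_i\le5(\lambda-1)_+$ for every $i$.
\end{theorem}

For the Edwards--Anderson model with coordination number at most $z$, we can take $\lambda=z/T^2$.
Hence the order parameter vanishes for $T\ge\sqrt z$, and the spin-glass susceptibility is at most $T^2/(T^2-z)$ for $T>\sqrt z$.

The next two theorems show that the threshold $\lambda=1$ cannot be replaced by a larger constant.

\begin{theorem}[Susceptibility at large coordination number]
\label{chi}
Fix $\lambda>0$.
Take any sequence of finite $z$-regular lattices with $z\to\infty$, with $\partial=\emptyset$ and $X_{ij}=\lambda/z$ on every bond. Then
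\begin{align}
\chi:=\frac1{|\Lambda|}\sum_{i,j}q_{ij}\longrightarrow
\begin{cases}
(1-\lambda)^{-1},&\lambda<1,\\
\infty,&\lambda\ge1.
\end{cases}
\end{align}
\end{theorem}

Now consider the nearest-neighbor $XY$ gauge glass on $\mathbb Z^d$ with $r=1$ and $x_{ij}=x$, and fix the spins outside $[-L,L]^d$.
Fixing a spin is the limit of a strong one-body term.
By the second Griffiths inequality of Ref.~\cite{OO}, the magnetization $q_0$ at the origin is therefore nonincreasing in $L$ and nondecreasing in $x$.
Let $M(x)=\lim_{L\to\infty}q_0$ and $x_c(d)=\inf\{x:M(x)>0\}$.

\begin{theorem}[Critical point of the $XY$ gauge glass on the Nishimori line]
\label{xc}
We have $x_c(d)\ge1/d$ for every $d$, and $\lim_{d\to\infty}d\,x_c(d)=1$.
\end{theorem}

Finally, we give two extensions.
The first covers the entire class~\eqref{model}, including the $Z_q$ gauge glass and the gauge-invariant Potts model.

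\begin{theorem}[General gauge glasses]
\label{general}
Let $\Phi$ be arbitrary and $r\in\{0,1\}$.
If $i\notin\partial$ and $e^{\ii n_i\phi}$ is not constant on $\Phi$, then
\begin{align}
q(\n)\le\frac12\sum_{j,m}x_{ij,m}\bigl[q(\n+m\delta_i-m\delta_j)+q(\n-m\delta_i+m\delta_j)\bigr].
\label{gen}
\end{align}
Suppose also that $\partial=\emptyset$ and $\sum_{j,m}x_{ij,m}\le\alpha<1$ for all $i$.
Then $q(k\delta_a-k\delta_b)\le\alpha^{\dist(a,b)}$ whenever $e^{\ii k\phi}$ is not constant on $\Phi$.
\end{theorem}

\begin{theorem}[Bounded symmetric couplings]
\label{pmJ}
Let $s_i=\pm1$ and $U=-T^{-1}\sum_{\langle ij\rangle}J_{ij}s_is_j$, with free boundary conditions and coordination number at most $z$.
Let the $J_{ij}$ be independent copies of a symmetric variable with variance one and $|J_{ij}|\le J_*$.
There is a constant $c_*$, depending only on $J_*$, such that if $\theta:=(z+c_*)/T^2<1$, then
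\begin{align}
q_{ij}\le\theta^{\dist(i,j)},\qquad\sum_jq_{ij}\le\frac1{1-\theta}.
\end{align}
\end{theorem}

\begin{remark}
On the Nishimori line, exponential decay in the range of Theorem~\ref{general} can also be obtained by information percolation~\cite{PW}, so its main new content is the case $r=0$.
The linearized mean-field threshold should not be expected to be a bound for every model of the class.
For large finite groups it already fails on the complete graph~\cite{PWBM}.
\end{remark}

\begin{remark}
For Ising or $XY$ spins, give the Gaussian couplings arbitrary means $D_{ij}\ge0$ and variances $\sigma_{ij}^2$.
At any temperature, Nishimori's inequality~\cite{Nishimori,ON}, which is a case of Eq.~\eqref{covariant} below, gives $|\E[\langle s_i\bar s_j\rangle]|\le q_{ij}^{1/2}$.
Here $q_{ij}$ is evaluated for $r=1$ and $x_{ij}=D_{ij}^2/\sigma_{ij}^2$.
By Theorem~\ref{para}, ferromagnetic correlations therefore decay exponentially at all temperatures if $\max_i\sum_jD_{ij}^2/\sigma_{ij}^2<\nu$.
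\end{remark}

\section{Proof of main results}
We regard $Z$ and all thermal averages as functions of $\omega$, and write $\E_0$ for the average over $\omega$ with $r=0$.
For $\theta\in\Phi^\Lambda$ vanishing on $\partial$, let $\omega^\theta_{ij,m}=\omega_{ij,m}e^{\ii m(\theta_i-\theta_j)}$.
This gauge transformation preserves $\E_0$, and $U_{\omega^\theta}(\phi)=U_\omega(\phi+\theta)$.
It therefore leaves $Z$ unchanged and multiplies $\langle s_{\n}\rangle$ by $e^{-\ii\n\cdot\theta}$.
We begin with two known facts and include their short proofs.
The first is the standard gauge identity~\cite{Nishimori,ON}.

\begin{lemma}
\label{gauge}
Let $F$ be a function of $\omega$ of at most polynomial growth.
If $F$ is gauge invariant and $r\in\{0,1\}$, then
\begin{align}
\E[F]=\widetilde\E[F]:=\frac{\E_0[FZ^r]}{\E_0[Z^r]}.
\label{tilt}
\end{align}
If $r=1$ and $F(\omega^\theta)=e^{\ii\n\cdot\theta}F(\omega)$ for all $\theta$, then
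\begin{align}
\E[F]=\E[F\langle s_{\n}\rangle].
\label{covariant}
\end{align}
\end{lemma}

\begin{proof}
Only $r=1$ needs proof.
The law of $\omega$ then has density $c\,e^{-U_\omega(0)}$ with respect to $\E_0$, where $c$ is a constant.
Let $F(\omega^\theta)=e^{\ii\n\cdot\theta}F(\omega)$.
A change of variables gives $\E[F]=c\,\E_0[F\,e^{\ii\n\cdot\theta}e^{-U_\omega(\theta)}]$, and averaging over $\theta$ gives $\E[F]=c\,\E_0[FZ\langle s_{\n}\rangle]$.
The case $\n=0$ is Eq.~\eqref{tilt}.
Applying Eq.~\eqref{tilt} to the invariant function $F\langle s_{\n}\rangle$ then gives Eq.~\eqref{covariant}.
\end{proof}

The second lemma has a real and a complex version, which we state together using the notation
\begin{align}
\text{real:}&\quad y\in\mathbb R^N,\quad \D_j=\bar\D_j=\frac{\partial}{\partial y_j},\quad \varphi=\tfrac12|y|^2+W;
\nonumber\\
\text{complex:}&\quad y\in\mathbb C^N,\quad \D_j=\frac{\partial}{\partial\bar y_j},\quad\bar\D_j=\frac{\partial}{\partial y_j},\quad \varphi=|y|^2+W .
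\end{align}
Here $W$ is smooth and real, and the Hermitian matrix $W''_{kj}=\D_k\bar\D_jW$ is assumed to be positive semidefinite everywhere.
The real version is due to Brascamp and Lieb~\cite{BL}, and the complex one to H\"ormander~\cite{Hormander}.
Rotation invariance was combined with the latter by Berndtsson~\cite{Berndtsson}.

\begin{lemma}
\label{poincare}
Let $f\in L^2(e^{-\varphi})$ be smooth.
In the real case, assume that $\int fe^{-\varphi}=0$.
In the complex case, assume that $W(e^{\ii t}y)=W(y)$ and $f(e^{\ii t}y)=e^{-\ii t}f(y)$ for all real $t$. Then
\begin{align}
\int|f|^2e^{-\varphi}\le\int(\D f)^\dagger(I+W'')^{-1}(\D f)\,e^{-\varphi}.
\label{BLH}
\end{align}
\end{lemma}

\begin{proof}
Norms and inner products are those of $L^2(e^{-\varphi})$.
The adjoint of $\D_j$ is $\D_j^*=-\bar\D_j+(\bar\D_j\varphi)$, and $[\D_k,\D_j^*]=H_{kj}$ with $H=I+W''$.
Let $\mathcal L=\sum_j\D_j^*\D_j$.
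For smooth compactly supported $v$, the commutation relation gives
\begin{align}
\|\mathcal Lv\|^2=\sum_{j,k}\|\D_j\D_kv\|^2+\int(\D v)^\dagger H(\D v)\,e^{-\varphi}.
\end{align}
Denote the right-hand side of Eq.~\eqref{BLH} by $R$, which we may assume finite.
By the Cauchy--Schwarz inequality, $|(f,\mathcal Lv)|=|(\D f,\D v)|\le R^{1/2}\|\mathcal Lv\|$.
It remains to show that $f$ is a limit of functions $\mathcal Lv$.

Let $g\in L^2(e^{-\varphi})$ be orthogonal to every $\mathcal Lv$.
Since $\mathcal L$ is elliptic, $g$ is smooth and $\mathcal Lg=0$.
For a real cutoff function $\zeta$, the identity $(\mathcal Lg,\zeta^2g)=0$ gives $\|\zeta\D g\|\le2\|g\D\zeta\|$.
Letting $\zeta\uparrow1$ with $\sup|\D\zeta|\to0$ yields $\D g=0$.
In the real case $g$ is constant, so $(f,g)=0$.
In the complex case $g$ is entire, so $\int_0^{2\pi}e^{\ii t}g(e^{\ii t}y)\,dt=0$ by Cauchy's theorem.
Substituting $y\to e^{\ii t}y$ in $(f,g)$ and averaging over $t$ again gives $(f,g)=0$.
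\end{proof}

\subsection{Proof of Theorem~\ref{main}}
By Lemma~\ref{gauge}, every $q(\n)$ may be computed with the probability measure $\widetilde\E$.
Accordingly we write $\omega_{ij}=\sqrt{x_{ij}}(J_{ij}-\ii K_{ij})$ and carry the weight $Z^r$.
Fix all couplings that do not touch $i$, and for each neighbor $j$ of $i$ set
\begin{align}
u_j=\sqrt{X_{ij}}\,\bar s_is_j,\qquad
y_j=\begin{cases}J_{ij}&\text{(Ising)},\\ (J_{ij}-\ii K_{ij})/\sqrt2&(XY).\end{cases}
\label{uy}
\end{align}
The part of $-U$ that involves site $i$ is $\sum_jy_ju_j$ for Ising spins and $\sum_j(\bar y_ju_j+y_j\bar u_j)$ for $XY$ spins.
Under $\E_0$, the vector $y$ has density proportional to $e^{-|y|^2/2}$ and $e^{-|y|^2}$, respectively.
We use the real version of Lemma~\ref{poincare} in the first case and the complex version in the second.
In both cases $\D_je^{-U}=u_je^{-U}$, $\bar\D_je^{-U}=\bar u_je^{-U}$, and $|u|^2=\lambda_i$.

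Define a number, two vectors, and a matrix by
\begin{align}
A=\langle s_{\n}\rangle,\qquad B=\langle u\,s_{\n}\rangle,\qquad C=\langle u\rangle,\qquad
\Sigma=\bigl\langle(u-C)(u-C)^\dagger\bigr\rangle .
\end{align}
Then $\D(ZA)=ZB$, $\D Z=ZC$, and $(\log Z)''=\Sigma$.
Moreover, $|C|^2\le\lambda_i$, $0\le\Sigma\le\lambda_iI$, and
\begin{align}
\widetilde\E[|A|^2]=q(\n),\qquad \widetilde\E[|B|^2]=\sum_jX_{ij}\,q(\n-\delta_i+\delta_j).
\label{AB}
\end{align}

For $b\ge1/2$, take
\begin{align}
f=Z^bA,\qquad W=(2b-r)\log Z .
\end{align}
Then $W''=(2b-r)\Sigma\ge0$, and $|f|^2e^{-W}=|A|^2Z^r$ is integrable against the Gaussian density.
A gauge transformation at site $i$ alone sends $y$ to $e^{\ii\theta_i}y$.
It preserves $W$ and multiplies $f$ by $e^{-\ii\theta_i}$.
For Ising spins this says that $W$ is even and $f$ is odd.
Thus the hypotheses of Lemma~\ref{poincare} hold in both cases.
We have $\D f=Z^bB_b$ with $B_b=B-(1-b)AC$.
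Integrating Eq.~\eqref{BLH} over the remaining couplings, we obtain
\begin{align}
q(\n)\le\widetilde\E\Bigl[B_b^\dagger\bigl(I+(2b-r)\Sigma\bigr)^{-1}B_b\Bigr].
\label{family}
\end{align}

We use this bound twice.
First let $b=1$.
Since $2-r\ge1$ and $0\le\Sigma\le\lambda_iI$, we have $(I+(2-r)\Sigma)^{-1}\le I-\Sigma/(1+\lambda_i)$.
Since $|s_{\n}|=1$, we also have
\begin{align}
B^\dagger\Sigma B=\bigl\langle|B^\dagger(u-C)|^2\bigr\rangle
\ge\bigl|\bigl\langle B^\dagger(u-C)\,s_{\n}\bigr\rangle\bigr|^2=|B^\dagger(B-AC)|^2 .
\end{align}
With $Y=\re[B^\dagger(B-AC)]$, Jensen's inequality therefore gives
\begin{align}
q(\n)\le\widetilde\E[|B|^2]-\frac{\widetilde\E[Y]^2}{1+\lambda_i}.
\label{b1}
\end{align}
This already contains the linear part of Eq.~\eqref{MF}.

Next let $b=1/2$, and bound the inverse matrix in Eq.~\eqref{family} by $I$. Then
\begin{align}
q(\n)\le\widetilde\E\bigl[|B-\tfrac12AC|^2\bigr]
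=\widetilde\E[Y]+\tfrac14\widetilde\E\bigl[|A|^2|C|^2\bigr]
\le\widetilde\E[Y]+\frac{\lambda_i}{4}\,q(\n).
\end{align}
Hence $\widetilde\E[Y]^2\ge(1-\lambda_i/4)_+^2\,q(\n)^2$.
Inserting this and Eq.~\eqref{AB} into Eq.~\eqref{b1} proves Eq.~\eqref{MF}. \qed

\subsection{Proof of Theorem~\ref{para}}
Fix $j$ and put $v_i=q_{ij}$.
Theorem~\ref{main} gives $v_i\le(Xv)_i$ for $i\ne j$, and $v_j=1$.
Thus $v\le Xv+\delta_j$ componentwise.
The matrix $X$ has nonnegative entries, so its largest eigenvalue is its spectral radius.
Iteration then gives $v\le\sum_{k\ge0}X^k\delta_j$, which is Eq.~\eqref{RW}.

If all row sums of $X$ are at most $\lambda<1$, summing Eq.~\eqref{RW} gives the second bound in Eq.~\eqref{decay}.
The first follows by applying $v_i\le\lambda\max_{k\sim i}v_k$ a total of $\dist(i,j)$ times and then using $v\le1$.

For the pressure, replace every $x_{ij}$ by $tx_{ij}$, where $0\le t\le1$.
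Gaussian integration by parts, together with the Nishimori identity when $r=1$, gives as in Ref.~\cite{OO}
\begin{align}
\frac{dP}{dt}=\frac12\sum_{\langle ij\rangle}x_{ij}\bigl[1+(2r-1)\,q_{ij}(t)\bigr].
\end{align}
Since $P=0$ at $t=0$, the middle expression in Eq.~\eqref{reverse} equals
$\frac\nu4\int_0^1\sum_{i,j}X_{ij}q_{ij}(t)\,dt$.
This is nonnegative, and by Eq.~\eqref{RW} it is at most
\begin{align}
\frac\nu4\int_0^1\operatorname{tr}\bigl[X(I-tX)^{-1}\bigr]dt=-\frac\nu4\log\det(I-X).
\end{align}
This proves Eq.~\eqref{reverse}. \qed

\subsection{Proof of Theorem~\ref{order}}
The function $\kappa$ is nonincreasing, and $\kappa(5/4)=121/576>1/5$.

(i) If $\lambda+h>5/4$, the right-hand side of Eq.~\eqref{orderbound} is at least one.
Indeed, either $5h\ge1$, or it is at least $5(\lambda-1)+5h>1$.
So assume that $\lambda+h\le5/4$, and let $\bar q=\max_{i\notin\partial}q_i$.
Since $q_j=1$ for $j\in\partial$, Theorem~\ref{main} at a maximizing site gives
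\begin{align}
\bar q+\bar q^2/5\le\lambda\bar q+h .
\end{align}
Solving this quadratic inequality gives Eq.~\eqref{orderbound}.

(ii) We may again assume that $\lambda\le5/4$.
Let $\bar q=\sup_i\limsup_{L}q_i$.
Every site is free for large $L$, so Theorem~\ref{main} gives $\bar q+\bar q^2/5\le\lambda\bar q$.
The claim follows. \qed

\subsection{Proof of Theorem~\ref{chi}}
In view of Eq.~\eqref{decay}, it suffices to show that $\liminf\chi\ge\sum_{\ell\ge0}\lambda^\ell$ along any subsequence on which $\chi$ is bounded.

For an oriented bond $(a,b)$, define $y_{ab}$ as in Eq.~\eqref{uy} from the standard Gaussian variables in Eq.~\eqref{model}, with $y_{ba}=\bar y_{ab}$.
For a self-avoiding path $\gamma=(i_0,\dots,i_\ell)$, let $y_\gamma=\prod_ty_{i_{t-1}i_t}$.
Distinct self-avoiding paths from $i$ to $j$ have distinct sets of bonds, so the corresponding $y_\gamma$ are orthonormal.
Bessel's inequality and Gaussian integration by parts give, for $i\ne j$,
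\begin{align}
q_{ij}\ge\sum_{\gamma:i\to j}\bigl|\E[y_\gamma\langle s_i\bar s_j\rangle]\bigr|^2
=\sum_{\gamma:i\to j}\Bigl(\frac\lambda z\Bigr)^{|\gamma|}\bigl|\E[G_\gamma]\bigr|^2 .
\label{bessel}
\end{align}
Here $G_\gamma$ is the thermal joint cumulant of the $\ell+1$ variables
\begin{align}
s_{i_0}\bar s_{i_\ell},\quad \bar s_{i_0}s_{i_1},\quad\dots,\quad\bar s_{i_{\ell-1}}s_{i_\ell}.
\end{align}
The product of all these variables is one.
The product of a nonempty proper subset has the form $s^\epsilon=\prod_ts_{i_t}^{\epsilon_t}$, where $\epsilon\in\{0,\pm1\}^{\ell+1}$ is nonzero and $\sum_t\epsilon_t=0$.
The expansion of a cumulant in moments thus gives
\begin{align}
|G_\gamma-1|\le c_\ell\sum_{\epsilon}|\langle s^\epsilon\rangle| ,
\label{cumulant}
\end{align}
where the sum is over such $\epsilon$ and $c_\ell$ depends only on $\ell$.

Now let $\gamma$ be a simple random walk of fixed length $\ell\ge1$ with a uniform starting point.
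It is self-avoiding with probability at least $1-\ell^2/z$.
Fix $\epsilon$, let $t\ge1$ be its last nonzero index, and condition on the walk up to $a=i_{t-1}$.
Up to complex conjugation, $s^\epsilon=g\,s_{i_t}$, where $|g|=1$ and $g$ does not depend on the choice of $i_t$.
Bounding the operator norm of the Gram matrix $(\langle s_b\bar s_c\rangle)_{b,c\sim a}$ by its Hilbert--Schmidt norm, we get
\begin{align}
\frac1z\sum_{b\sim a}|\langle gs_b\rangle|^2\le\Bigl(\frac1{z^2}\sum_{b,c\sim a}|\langle s_b\bar s_c\rangle|^2\Bigr)^{1/2}.
\end{align}
The site $a$ is uniform, and two sites have at most $z$ common neighbors.
The average of the expression in parentheses over $a$ and the disorder is therefore at most $\chi/z$.
It follows that the average of $|\langle s^\epsilon\rangle|$ is at most $(\chi/z)^{1/4}$, which tends to zero.

By Eq.~\eqref{cumulant}, $\E[G_\gamma]\to1$ in probability with respect to $\gamma$.
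There are $z^\ell$ walks from each site, so the contribution of paths of length $\ell$ to the lower bound on $\chi$ from Eq.~\eqref{bessel} tends to $\lambda^\ell$.
The terms $i=j$ contribute one.
Summing over $\ell\le\ell_0$ and letting $\ell_0\to\infty$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{xc}}
Here $\lambda_i=dx$, so Theorem~\ref{order}(ii) gives $x_c(d)\ge1/d$.
For the converse, fix $\lambda>1$ and let $x=\lambda/d$.
We show that $M(x)>0$ for all large $d$.

We use the path estimator of Refs.~\cite{AMMSS,GS}.
Let $\mu$ be a probability measure on infinite self-avoiding paths from the origin.
Stop each path when it first leaves $[-L,L]^d$, and let $F$ be the $\mu$-average of the product of $\omega_{ab}/x$ over the oriented bonds $(a,b)$ of the stopped path.
We have
\begin{align}
\E[\omega_{ab}/x]=\E[(\omega_{ab}/x)^2]=1,\qquad \E[|\omega_{ab}/x|^2]=1+\frac{2d}{\lambda}=:w .
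\end{align}
Hence $\E[F]=1$ and $\E[|F|^2]\le\mathsf E[w^{\mathcal N}]$.
Here $\mathsf E$ averages over two independent paths of law $\mu$, and $\mathcal N$ is the number of oriented bonds that they share.
Since $F(\omega^\theta)=e^{\ii\theta_0}F(\omega)$, Eq.~\eqref{covariant} gives $1=\E[F\langle s_0\rangle]\le(\E[|F|^2]\,q_0)^{1/2}$.
Therefore
\begin{align}
M(x)\ge1/\mathsf E[w^{\mathcal N}].
\label{second}
\end{align}

The oriented paths of Ref.~\cite{CD} use only $d$ of the $2d$ directions, which would require $\lambda>2$.
We therefore use paths that are oriented only occasionally, in the spirit of Kesten's treatment of high-dimensional percolation~\cite{Kesten}.
Choose $\eta\in(0,1)$ with $\lambda(1-\eta)>1$, and then an integer $\ell\ge1$ with
\begin{align}
\rho:=\frac{2}{\lambda\eta}\,[\lambda(1-\eta)]^{-\ell}<\frac12 .
\end{align}
Call $d_2=4\lceil\eta d/4\rceil$ of the coordinate axes vertical and the other $d_1=d-d_2$ horizontal.
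A \emph{block} consists of $\ell$ horizontal steps followed by one vertical step.
Each horizontal step has a uniform sign and a uniform axis among those not yet used in the block.
The vertical step is in the positive direction of a uniform vertical axis.
Let $\mu$ be the law of a concatenation of independent blocks.
Every bond of the $k$th block starts at a site whose vertical coordinates sum to $k-1$.
The path is thus self-avoiding, and two paths can share an oriented bond only in blocks of the same index.

\paragraph{One pair of blocks.}
Consider independent blocks $\pi$ and $\pi'$ whose starting points differ by $\Delta$.
Let $\Delta'$ be the difference of their end points and $N$ the number of their common oriented bonds.
We claim that there is a constant $c\ge1$, independent of $d$, such that for large $d$
\begin{align}
\mathsf E[w^N]&\le c &&\text{for all }\Delta,\label{ea}\\
\mathsf E[w^N;\,N\ge1]&\le c/d &&\text{for }\Delta\ne0,\label{eb}\\
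\mathsf E[w^N;\,\Delta'=0]&\le3/4 &&\text{for }\Delta=0.\label{ec}
\end{align}
Given the earlier steps, any step lands on a prescribed site with probability $O(1/d)$.
Call a step of $\pi'$ a \emph{hit} if it ends on one of the $\ell+2$ sites of $\pi$, and let $S\ge N$ be the number of hits.
Since $w=O(d)$, we have $\mathsf E[w^S\mid\pi]=O(1)$.
This proves Eq.~\eqref{ea} and shows that $\mathsf E[w^N;\,S>N]=O(1/d)$.

Suppose now that $S=N$, so that every hit is a common bond.
A step that precedes a common bond is a hit, so the common bonds form an initial segment of $\pi'$.
If $N\ge1$, then $\pi$ visits the starting point of $\pi'$.
For $\Delta\ne0$ this has probability $O(1/d)$, which proves Eq.~\eqref{eb}.
If $\Delta'=0$, the last step is a hit, so all $\ell+1$ bonds are common.
The contribution of this event is at most $w^{\ell+1}[2(d_1-\ell)]^{-\ell}d_2^{-1}$, which tends to $\rho$.
This proves Eq.~\eqref{ec}.

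\paragraph{Iteration.}
From block to block, the vertical part $v$ of $\Delta$ performs a random walk.
Let $\psi(v)$ be its probability of ever being at zero, with $\psi(0)=1$, and let $p_d$ be its probability of returning to zero.
Started at zero, the walk is at zero at time $k\ge1$ with probability at most $1/d_2$.
Grouping the vertical axes into four equal classes projects it onto a fixed three-dimensional walk, so this probability is also $O(k^{-3/2})$, uniformly in $d$.
By dominated convergence, $p_d\to0$.

Set $R=12c$ and define
\begin{align}
V(\Delta)=\begin{cases}R,&\Delta=0,\\ 2,&\Delta\ne0,\ v=0,\\ 1+2\psi(v),&v\ne0.\end{cases}
\end{align}
Then $1\le V\le R$, $V\le1+R\psi(v)$, and $V\le3$ away from $\Delta=0$.
For large $d$ we have $\mathsf E[w^NV(\Delta')]\le V(\Delta)$, as we check in the three cases.
\begin{itemize}
\item If $\Delta=0$, Eqs.~\eqref{ea} and~\eqref{ec} bound the left-hand side by $3c+3R/4=R$.
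\item If $\Delta\ne0$ and $v=0$, Eq.~\eqref{eb} bounds it by $Rc/d+1+Rp_d\le2$.
\item If $v\ne0$, then $N=0$.
The horizontal part of $\Delta'$ is independent of its vertical part $v'$ and vanishes with probability $O(1/d)$.
The conditional mean of $V(\Delta')$ given $v'=0$ is thus at most $3=1+2\psi(0)$.
The left-hand side is then at most $1+2\mathsf E[\psi(v')]=1+2\psi(v)$.
\end{itemize}
Iteration and monotone convergence give $\mathsf E[w^{\mathcal N}]\le R$.
By Eq.~\eqref{second}, $M(\lambda/d)\ge1/R$ for all large $d$. \qed

\subsection{Proof of Theorem~\ref{general}}
Proceed as for Theorem~\ref{main}, now with the real version of Lemma~\ref{poincare} in the variables $y=(J_{ij,m},K_{ij,m})_{j,m}$.
Take $f=Z\langle s_{\n}\rangle$ and the convex function $W=(2-r)\log Z$.
A gauge transformation at $i$ is an orthogonal map of $y$ that preserves $W$ and multiplies $f$ by $e^{-\ii n_i\theta_i}$.
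This factor differs from one for some $\theta_i\in\Phi$, so $\int fe^{-\varphi}=0$.
Lemmas~\ref{gauge} and~\ref{poincare} give
\begin{align}
q(\n)\le\sum_{j,m}x_{ij,m}\,\widetilde\E\Bigl[|\langle s_{\n}\cos m(\phi_i-\phi_j)\rangle|^2+|\langle s_{\n}\sin m(\phi_i-\phi_j)\rangle|^2\Bigr],
\end{align}
which is Eq.~\eqref{gen} by the parallelogram identity.

Start from $\n=k\delta_a-k\delta_b$.
Each use of Eq.~\eqref{gen} transfers an integer across one bond.
After fewer than $\dist(a,b)$ transfers, the bonds used do not connect $a$ to $b$.
The entries of the resulting vector then still sum to $k$ over the sites that these bonds connect to $a$.
At least one of these entries defines a nonconstant character of $\Phi$, so Eq.~\eqref{gen} applies again.
After $\dist(a,b)$ steps, the bound $q\le1$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{pmJ}}
We use Lindeberg's replacement method.
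Constants depend only on $J_*$, and $\beta=1/T\le1$.
Call a product law of the couplings \emph{mixed} if each coupling has either the given law or the standard Gaussian law.
Fix a site $b$, and let $Q_i$ be the maximum of $\E[\langle s_is_b\rangle^2]$ over all mixed laws.

Consider a bond $\langle ij\rangle$, and regard
\begin{align}
A=\langle s_is_b\rangle,\qquad B=\langle s_js_b\rangle,\qquad C=\langle s_is_j\rangle
\end{align}
as functions of $t=\beta J_{ij}$.
They satisfy $A'=B-AC$, $B'=A-BC$, and $C'=1-C^2$.
Every derivative of $A^2$ is thus a quadratic form in $(A,B)$ whose coefficients are polynomials in $C\in[-1,1]$.
With $S=A^2+B^2$, it follows that $|(A^2)''''|\le c_0S$.
Also $|S'|\le4S$, so $e^{-4|t|}S(0)\le S(t)\le e^{4|t|}S(0)$.

The two laws of $J_{ij}$ have the same first three moments.
By Taylor's formula, exchanging them changes $\E[A^2]$ by at most a constant times $\beta^4\E[S(0)]$.
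In turn, $\E[S(0)]$ is at most a constant times $\E[S(\beta J_{ij})]\le Q_i+Q_j$.
The change is therefore at most $c_1\beta^4(Q_i+Q_j)$.

Let $i\ne b$.
Start from a mixed law that attains $Q_i$, and make the couplings at $i$ Gaussian one at a time.
For $r=0$, the proof of Theorem~\ref{main} was carried out at fixed values of all other couplings, so it applies to the resulting law.
Hence
\begin{align}
Q_i\le\beta^2\sum_{j\sim i}Q_j+c_1\beta^4\sum_{j\sim i}(Q_i+Q_j).
\end{align}
Take $c_*=4c_1$.
The hypothesis gives $z\beta^2\le1$ and $c_1\beta^2\le1/4$, and therefore
\begin{align}
Q_i\le\beta^2\,\frac{1+c_1\beta^2}{1-c_1\beta^2}\sum_{j\sim i}Q_j
\le\beta^2(1+4c_1\beta^2)\sum_{j\sim i}Q_j\le\frac\theta z\sum_{j\sim i}Q_j .
\end{align}
Since $Q_b=1$ and $q_{ib}\le Q_i$, we conclude as in the proof of Eq.~\eqref{decay}. \qed

\section{Conclusion}
The Gibbs--Bogoliubov inequality of Refs.~\cite{OO1,OO} makes mean-field theory a rigorous bound on the free energy of gauge glasses on the Nishimori line.
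We have shown that, for Ising and $XY$ spins with Gaussian disorder, it also bounds the correlation functions and the transition temperature on every lattice.
The argument needs gauge symmetry and the convexity of $\log Z$ in the couplings, and it applies equally to couplings of mean zero.

Several questions remain.
At zero mean, Theorem~\ref{chi} locates the blow-up of the susceptibility only in the limit $z\to\infty$.
It does not establish a spin-glass phase in any fixed dimension.
Our bounds also concern boundary conditions that do not depend on the disorder, so they do not imply uniqueness of the Gibbs state.
For a nonzero mean off the Nishimori line, gauge averaging produces a ratio of partition functions at two temperatures, and we do not know a substitute for log-concavity there.
Finally, Theorem~\ref{order} has the mean-field exponents but not the mean-field amplitudes.
It would be interesting to decide whether the magnetization on the Nishimori line is always bounded by the largest solution of the full replica-symmetric equation, as Thompson proved for the Ising ferromagnet and its mean-field equation~\cite{Thompson}.

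\end{document}
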